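# ON THE MONOTONICITY NEEDED IN THE SUBDIFFERENTIAL CALCULUS OF CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Soient $h$ un opérateur convexe à valeurs dans $\mathbb R^m$ et $g$ une fonction convexe finie, croissante seulement sur les combinaisons convexes de $k$ valeurs de $h$. Nous encadrons, par des bornes atteintes, le plus petit $k$ qui garantit la formule du sous-différentiel de $f+g\circ h$.

ABSTRACT. Let $h$ be a convex operator from a locally convex space into $\mathbb R^m$. Let $g$ be a finite convex function that is nondecreasing only on the convex combinations of $k$ values of $h$. The least $k$ that guarantees the conjugate and subdifferential formulas for $f+g\circ h$ lies between the codegree $\iota$ of the range of $h$ and $1+\max\{\iota,\lceil m/2\rceil\}$. Each term of this estimate is attained. For analytic $h$, it suffices to take $k=\lfloor m/2\rfloor+1$. With one value fewer ($m\ge2$), there is an analytic example in which the formulas fail for every outer function giving the same composite.

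## 1. Introduction.

Let $f$ and $g$ be convex functions, and let $h$ be an operator that is convex with respect to a cone $Y_+$. The sum rule, the rule for a maximum and the Lagrange multiplier rule are instances of the formulas

$$(f+g\circ h)^*(x^*)=\min_{y^*\in Y_+^*}\big[g^*(y^*)+(f+y^*\circ h)^*(x^*)\big],\tag{1}$$

$$\partial(f+g\circ h)(x)=\bigcup_{y^*\in\partial g(h(x))\cap Y_+^*}\partial(f+y^*\circ h)(x).\tag{2}$$

These formulas rest on a qualification condition and on a monotonicity assumption on $g$. Combari, Laghdir and Thibault [4] proved them in locally convex spaces under a very general qualification condition, with $g$ nondecreasing only on $\operatorname{im}h+Y_+$ (see also [3]). Weaker qualification conditions for closed data were later given by Boţ, Grad and Wanka [1].

The monotonicity assumption has also been studied. Burke, Hoheisel and Nguyen [2], using a condition of Pennanen [9], require only that $g(h(x))\le g(h(x)+p)$ for $p\in Y_+$. Gissler and Hoheisel [6] examine the choice of the cone. Vielma [12] replaces the cone by the joint convexity of a perturbation function. The hypotheses in [1–4, 12] all involve the values of $g$ on the whole of $\operatorname{im}h+Y_+$.

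Much less is needed to make $g\circ h$ convex. Let $C_k$ be the set of convex combinations of at most $k$ values of $h$, so that
$$\operatorname{im}h=C_1\subset C_2\subset\dots\subset\operatorname{co}(\operatorname{im}h)\subset\operatorname{im}h+Y_+ .$$
The usual proof of the convexity of $g\circ h$ uses monotonicity on $C_2$ only.

We ask how far down this chain the hypothesis of [4] can be moved. We take $Y=\mathbb R^m$ and $g$ finite, so that the qualification condition holds automatically. If $\operatorname{im}h$ lies in a proper affine subspace, $Y_+$ is replaced in (1) and (2) by its intersection with the parallel vector subspace. Let $\kappa(h)$ be the least $k$ for which monotonicity on $C_k$ implies (1) and (2).

Carathéodory's theorem leads to $\kappa(h)\le m+1$. Our main result is the estimate
$$\iota(h)\le\kappa(h)\le 1+\max\{\iota(h),\lceil m/2\rceil\},$$
where $\iota(h)$ is the least $k$ for which $C_k$ meets the relative interior of $\operatorname{co}(\operatorname{im}h)$. It determines $\kappa(h)$ within one unit whenever $\iota(h)\ge m/2$. The term $\lceil m/2\rceil$ is needed even when $\iota(h)=1$. For analytic $h$ we prove $\kappa(h)\le\lfloor m/2\rfloor+1$, a bound that fails for $C^\infty$ operators when $m\ge3$.

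A failure of the formulas might be due to a bad choice of $g$ away from $\operatorname{im}h$. We show that this is the only cause when $k>m/2$ and $f$ is finite on $\operatorname{dom}h$. The formulas then hold for every $h$, with a canonical outer function and unrestricted multipliers. In contrast, for $m=2k$ we construct an analytic example that no change of the outer function or of the cone can repair.

Sections 2 and 3 contain the definitions and four lemmas. The estimates of $\kappa(h)$ are proved in Section 4. Section 5 treats the change of outer function and gives the analytic example. Section 6 compares the results with earlier conditions.

## 2. Notations and definitions.

In what follows, $X$ is a real Hausdorff locally convex space and $Y=\mathbb R^m$, with $m\ge1$. The convex cone $Y_+\subset Y$ contains $0$, and it need not be closed or pointed. We write $y\le_Y y'$ when $y'-y\in Y_+$. A function $g$ is *nondecreasing on* $S\subset Y$ if $g(y)\le g(y')$ whenever $y,y'\in S$ and $y\le_Yy'$.

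The operator $h:X\to Y\cup\{+\infty\}$ is proper and $Y_+$-convex. Thus $\operatorname{dom}h$ is nonempty and convex, and
$$h\Big(\sum t_iz_i\Big)\le_Y\sum t_ih(z_i)$$
for every convex combination of points of $\operatorname{dom}h$. Compositions with $h$ equal $+\infty$ outside $\operatorname{dom}h$. We put
$$\operatorname{im}h=h(\operatorname{dom}h),\quad C=\operatorname{co}(\operatorname{im}h),\quad L=\operatorname{Vect}(C-C),\quad K=Y_+\cap L .$$
Then $h$ is $K$-convex, and $K=Y_+$ if $\operatorname{im}h$ lies in no hyperplane.

For a cone $P$, let $P^*$ be the set of $y^*\in Y^*$ that are nonnegative on $P$. For $S\subset Y$, let $\Sigma_j(S)$ be the set of nonnegative linear combinations of at most $j$ elements of $S$, with $\Sigma_0(S)=\{0\}$.

Conjugates and subdifferentials are those of convex analysis, even for nonconvex functions. We say that the formulas hold for $(f,g,h)$ *with multipliers in* $M\subset Y^*$ if, with $M$ in place of $Y_+^*$, (1) holds for all $x^*\in X^*$ and (2) holds for all $x\in\operatorname{dom}(f+g\circ h)$.

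The inequality $\le$ in (1) and the inclusion $\supset$ in (2) are always true. Moreover, (1) implies (2). Indeed, if $x^*\in\partial(f+g\circ h)(x)$ and $y^*$ attains the minimum in (1), then
$$\big[g^*(y^*)+g(h(x))-\langle y^*,h(x)\rangle\big]+\big[(f+y^*\circ h)^*(x^*)+(f+y^*\circ h)(x)-\langle x^*,x\rangle\big]=0,$$
and both brackets are nonnegative.

We use the main theorem of [4, Section 4] in the following form. *Let $P$ be a convex cone, $h$ a proper $P$-convex operator, and $f,g$ proper convex functions, with $g$ nondecreasing for $P$ on $\operatorname{im}h+P$. Put $Z=\operatorname{Vect}[\operatorname{dom}g-h(\operatorname{dom}f\cap\operatorname{dom}h)-P]$. Suppose that each neighbourhood $V$ of $0$ in $X$ admits $\lambda\in\mathbb R$ with*
$$0\in\operatorname{int}_Z\big([g\le\lambda]-h([f\le\lambda]\cap\operatorname{dom}h\cap\lambda V)-P\big).\tag{C.Q}$$
*Then the formulas hold with multipliers in $P^*$.* Condition (C.Q) is satisfied when $g$ is finite on $\mathbb R^m$ and $\operatorname{dom}f$ meets $\operatorname{dom}h$.

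A convex function $g:Y\to\mathbb R$ is called *admissible* if the formulas hold with multipliers in $K^*$ for every proper convex $f$ whose domain meets $\operatorname{dom}h$. We define
$$\kappa(h)=\min\{k\ge1:\ \text{every convex }g:Y\to\mathbb R\text{ nondecreasing on }C_k\text{ is admissible}\},$$
$$\iota(h)=\min\{k\ge1:\ C_k\cap\operatorname{ri}C\neq\emptyset\}.$$
When $\operatorname{im}h$ is finite, $\iota(h)$ is its *codegree* in the sense of Nill and Padrol [8]. We keep this name in general.

Finally, $h$ is *analytic* if, for all $x_0,\dots,x_n\in\operatorname{dom}h$, the map $t\mapsto h(\sum t_ix_i)$ is continuous on the unit simplex and real analytic on its relative interior.

## 3. Duality and propagation of monotonicity.

The first lemma reduces admissibility to Pennanen's condition. The sufficiency of this condition is known from [2] when $X$ is finite dimensional and the cone is closed.

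**Lemma 1.** *A convex function $g:Y\to\mathbb R$ is admissible if and only if*
$$g(h(x))\le g(h(x)+p)\tag{3}$$
*for all $x\in\operatorname{dom}h$ and $p\in K$.*

*Proof.* Suppose that $g$ is admissible. Formula (2), with $f$ the indicator function of $\{x\}$, shows that $\partial g(h(x))$ meets $K^*$. This gives (3).

Conversely, assume (3) and put $\tilde g(y)=\inf_{p\in K}g(y+p)$. This function is convex and nondecreasing for $K$. It is at most $g$, and it equals $g$ on $\operatorname{im}h$. Hence it is finite everywhere.

Its conjugate equals $g^*$ on $K^*$ and $+\infty$ elsewhere, so $\partial\tilde g(h(x))=\partial g(h(x))\cap K^*$. It remains to apply the theorem of [4] to $(f,\tilde g,h)$ with $P=K$. ∎

The next lemma produces a duality gap, with $f=0$, that persists when all multipliers are allowed.

**Lemma 2.** *Let $g:Y\to\mathbb R$ be convex, with $g\ge0$ on $\operatorname{im}h$ and $g(b)<0$ for some $b\in C$. Then*
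$$(g\circ h)^*(0)<\inf_{y^*\in Y^*}\big[g^*(y^*)+(y^*\circ h)^*(0)\big].$$
*In particular, $g$ is not admissible.*

*Proof.* The left side is at most $0$. We have $g^*(y^*)\ge\langle y^*,b\rangle-g(b)$. Since $b\in C$, we also have $(y^*\circ h)^*(0)\ge-\langle y^*,b\rangle$. So the right side is at least $-g(b)>0$. ∎

**Lemma 3.** *Let $g:Y\to\mathbb R$ be convex and nondecreasing on $C_k$. Let $x\in\operatorname{dom}h$ and $p\in K$. Then (3) holds in each of the following cases:*

(a) *$h(x)$ is a limit of points that are interior to $C_k$ relative to $h(x)+L$;*

(b) *$p\in\Sigma_{k-1}(S)-\Sigma_{k-1}(S)$, where $S=\operatorname{im}h-h(x)$.*

*Proof.* In both cases there are $y_n\to h(x)$ and $\varepsilon_n\in(0,1]$ such that $y_n$ and $y_n+\varepsilon_np$ belong to $C_k$. This is clear in case (a). In case (b), write $p=v'-v$ with $v,v'\in\Sigma_{k-1}(S)$, and take $y_n=h(x)+\varepsilon_nv$ with $\varepsilon_n\to0$ small enough. Then
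$$g(y_n)\le g(y_n+\varepsilon_np)\le(1-\varepsilon_n)g(y_n)+\varepsilon_ng(y_n+p).$$
Hence $g(y_n)\le g(y_n+p)$, and (3) follows from the continuity of $g$. ∎

Since $C_{m+1}=C$, Lemmas 1 and 3(a) give $\kappa(h)\le m+1$. The reduction to half the dimension comes from the following lemma, which is proved by pivoting as in the simplex method (see [11]).

**Lemma 4.** *Let $S$ be a finite subset of a vector space $L$ of dimension $r\ge1$, and let $2j\ge r$. If $\Sigma_j(S)$ contains an interior point of the convex cone generated by $S$, then*
$$\Sigma_j(S)-\Sigma_j(S)=L.$$

*Proof.* The left side is a finite union of finitely generated cones, so it is closed. It therefore suffices to show that it contains each $p$ that is not in the span of fewer than $r$ elements of $S$. Write $S=\{a_1,\dots,a_n\}$ and consider the polyhedron
$$Q=\Big\{(s,t)\in\mathbb R^n_+\times\mathbb R^n_+:\ \sum_i(s_i-t_i)a_i=p\Big\}.$$
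For a vertex $v=(s,t)$ of $Q$, let $\pi(v)$ be the number of nonzero $s_i$.

Since $Q$ is defined by $r$ equations, a vertex has at most $r$ nonzero coordinates. By the choice of $p$, it has exactly $r$. The midpoint of a bounded edge has at most $r+1$ nonzero coordinates, and its support contains the supports of both endpoints. Hence $\pi$ changes by at most one along such an edge.

Let $w\in\Sigma_j(S)$ be interior to the cone generated by $S$. For large $\beta$, this cone contains $\beta w-p$ and $\beta w+p$. The identity $p=\beta w-(\beta w-p)$ gives a point of $Q$ with at most $j$ nonzero $s_i$. The smallest face of $Q$ containing this point has a vertex $v$, and $\pi(v)\le j$. In the same way, the identity $p=(\beta w+p)-\beta w$ gives a vertex $v'$ with $r-\pi(v')\le j$.

The vertices $v$ and $v'$ are joined by a path of bounded edges. To obtain one, start the simplex method at $v$ with a linear objective whose unique minimizer is $v'$. Since $r-j\le j$, some vertex on this path satisfies $r-j\le\pi\le j$. It has at most $j$ nonzero $s_i$ and at most $j$ nonzero $t_i$. ∎

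## 4. The main result.

No continuity or closedness of $h$ is assumed in the following theorem.

**Theorem 1.** *Every proper $Y_+$-convex operator $h:X\to\mathbb R^m\cup\{+\infty\}$ satisfies*
$$\iota(h)\le\kappa(h)\le1+\max\{\iota(h),\lceil m/2\rceil\}.$$

*Proof.* If $L=\{0\}$, then $\iota(h)=\kappa(h)=1$. Assume that $L\ne\{0\}$.

Let $1\le k<\iota(h)$, so that $C_k$ lies in the relative boundary of $C$. Choose $b\in\operatorname{ri}C$ and a linear projection $T$ of $Y$ onto $L$. Let $\gamma$ be the gauge of $C-b$ in $L$, and put
$$g(y)=\gamma(T(y-b))-1.$$
This function is finite and convex. It vanishes on $C_k$, and $g(b)=-1$. By Lemma 2 it is not admissible, so $\kappa(h)>k$.

For the upper bound, put $j=\max\{\iota(h),\lceil m/2\rceil\}$ and choose $u\in C_j\cap\operatorname{ri}C$. The point $u$ is relatively interior to a simplex contained in $C$ and of the same dimension as $C$. Each vertex of this simplex is a convex combination of finitely many values of $h$. Hence there is a finite set $A\subset\operatorname{im}h$ whose convex hull is a neighbourhood of $u$ in $u+L$. We add to $A$ at most $j$ values of $h$ whose convex hull contains $u$.

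Fix $x\in\operatorname{dom}h$ and put $S=A-h(x)$. The vector $u-h(x)$ belongs to $\Sigma_j(S)$, and it is interior in $L$ to the cone generated by $S$. Lemma 4 gives
$$K\subset L=\Sigma_j(S)-\Sigma_j(S).$$
By Lemma 3(b), every finite convex function that is nondecreasing on $C_{j+1}$ satisfies (3). By Lemma 1, it is admissible. ∎

**Corollary 1.** (a) *If $\iota(h)\ge m/2$, then $\kappa(h)$ equals $\iota(h)$ or $\iota(h)+1$.*

(b) *If some value of $h$ belongs to $\operatorname{ri}C$, then $\kappa(h)\le\lceil m/2\rceil+1$.*

When $\operatorname{im}h$ is finite, the set on which (b) requires monotonicity has dimension at most $\lceil m/2\rceil$. We now show that each term in Theorem 1 is attained.

**Proposition 1.** *For every $m\ge1$, with $X=\mathbb R^2$ and $Y_+=\mathbb R^m_+$, each of the following holds for some operator $h$ whose range lies in no hyperplane:*

(a) $\iota(h)=\kappa(h)=m+1$;

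(b) $\iota(h)=m$ *and* $\kappa(h)=m+1$;

(c) $\iota(h)=1$ *and* $\kappa(h)=\lceil m/2\rceil+1$.

*Proof.* Every finite set $A\subset\mathbb R^m_+$ containing $0$ is the range of a convex operator on the closed unit disc. To see this, assign the nonzero elements of $A$ to distinct points of the circle, and assign $0$ to all other points of the disc. Let $e_1,\dots,e_m$ be the canonical basis, and put $e=\sum e_i$.

For (a), take $A=\{0,e_1,\dots,e_m\}$. Then $m+1=\iota(h)\le\kappa(h)\le m+1$.

For (b) and (c), we add one point $a$ to this set. In each case we give an integer $j$, a sublinear function $g_0$, a continuous nondecreasing function $g_1$ on $Y$, and a vector $b\in\mathbb R^m_+$ such that
$$g_0=g_1\ \text{ on }\Sigma_j(A),\qquad g_0(b)<0.\tag{4}$$

In case (b), let $a=e_1/2$, so that $\iota(h)=m$. Take $j=m-1$, $g_0(y)=-\min_iy_i$, $g_1=0$ and $b=e$. Every element of $\Sigma_{m-1}(A)$ is nonnegative and has a zero coordinate, so (4) holds.

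In case (c), let $a=e/(2m)$, so that $\iota(h)=1$. Take $j=\lceil m/2\rceil-1$, so that $m\ge2j+1$, and put
$$g_0(y)=\sum_{i>j}y_i-\min\{y_1,\dots,y_j,2y_{j+1}\},\qquad g_1(y)=\sum_{i>j}y_i-\min_{i>j}y_i .$$
The function $g_1$ is a maximum of sums of coordinates, so it is nondecreasing. Let $y\in\Sigma_j(A)$.

- If $a$ is not used to represent $y$, then $y$ has at most $j$ nonzero coordinates. Both minima are then $0$.
- If $a$ is used, then $y=te+s$, where $t\ge0$ and $s\in\mathbb R^m_+$ has at most $j-1$ nonzero coordinates. Both minima are then $t$.

For $b=2(e_1+\dots+e_j)+e_{j+1}$ we have $g_0(b)=-1$. This proves (4).

It remains to deduce from (4) that $\kappa(h)\ge j+2$. Put $\ell(y)=\sum_iy_i-1/4$. In both cases $\ell\ge1/4$ on $\operatorname{co}(A\setminus\{0\})$. Choose $\varepsilon>0$ such that $\varepsilon g_0$ and $\varepsilon g_1$ are at most $1/4$ on $C$, and let
$$g=\max\{\varepsilon g_0,\ell\}.$$
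Each point of $C_{j+1}$ lies in $\Sigma_j(A)$ or in $\operatorname{co}(A\setminus\{0\})$. So $g$ agrees on $C_{j+1}$ with the nondecreasing function $\max\{\varepsilon g_1,\ell\}$.

Moreover, $g\ge0$ on $A$, while $\delta b\in C$ and $g(\delta b)<0$ for small $\delta>0$. Lemma 2 gives $\kappa(h)\ge j+2$, and Theorem 1 gives equality. ∎

For analytic operators there is a bound of half the dimension that does not involve $\iota(h)$. The geometric fact behind it is classical for moment curves [7].

**Theorem 2.** *If $h$ is analytic, then $\kappa(h)\le\lfloor m/2\rfloor+1$.*

*Proof.* Let $k=\lfloor m/2\rfloor+1$ and $r=\dim L$, so that $2k\ge r+1$. Fix $x\in\operatorname{dom}h$ and an open convex neighbourhood $U$ of $h(x)$. By Lemmas 1 and 3(a), it suffices to find in $U$ a point that is interior to $C_k$ relative to $h(x)+L$.

Choose $x_0=x,x_1,\dots,x_r\in\operatorname{dom}h$ with affinely independent images. Put $H(t)=h(\sum t_ix_i)$ on the unit simplex $\Delta$. By continuity, there is a path $\gamma:[0,1]\to\operatorname{ri}\Delta$ such that $H(\gamma(0))\in U$ and the range of $H\circ\gamma$ affinely spans $h(x)+L$. Replacing $\gamma$ by a Bernstein approximation, we may assume that it is polynomial.

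Consider the curve
$$c(s)=\big(1,\,H(\gamma(s))-h(x)\big)\in\mathbb R\times L .$$
Its $r+1$ coordinates are linearly independent analytic functions on $(0,1)$. Their Wronskian therefore has only isolated zeros. Choose $s_0\in(0,1)$ where the Wronskian is nonzero and $H(\gamma(s_0))\in U$.

On a small open interval $I$ around $s_0$, no nontrivial linear combination of the coordinates has $r+1$ zeros, counted with multiplicity. Otherwise, Rolle's theorem and the compactness of the unit sphere would give a nontrivial combination vanishing at $s_0$ together with its first $r$ derivatives. We may also assume that $H(\gamma(I))\subset U$.

Take distinct points $s_1,\dots,s_k\in I$. Since $2k\ge r+1$, the vectors $c(s_i)$ and $c'(s_i)$ span $\mathbb R\times L$. So the map
$$(\alpha_i,\sigma_i)_{i\le k}\longmapsto\sum_i\alpha_ic(\sigma_i)$$
has a surjective derivative at $\alpha_i=1/k$, $\sigma_i=s_i$. Its values for $\alpha_i>0$ and $\sigma_i\in I$ therefore cover a neighbourhood of $\frac1k\sum_ic(s_i)$. Taking the values whose first coordinate is $1$, we see that the point $\frac1k\sum_iH(\gamma(s_i))\in U$ is relatively interior to $C_k$. ∎

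**Remark 1.** For $m\ge3$, analyticity cannot be replaced by $C^\infty$ smoothness. Let $\psi_1,\dots,\psi_{m-1}$ be nonzero, nonnegative $C^\infty$ functions on $\mathbb R$ with disjoint compact supports in $[1,\infty)$ and with $|\psi_i''|\le1$. Take $Y_+=\mathbb R^m_+$ and
$$h(x)=(x^2+\psi_1(x),\dots,x^2+\psi_{m-1}(x),x^2),\qquad g(y)=y_m-\min\{y_1,\dots,y_{m-1},1\}.$$

Let $y\in C_{m-1}$. Then $y_i\ge y_m$ for all $i$. If $y_i>y_m$ for all $i<m$, the $m-1$ points used to represent $y$ all lie in the supports, and so $y_m\ge1$. Whether or not this happens, $g(y)=\max\{y_m-1,0\}$. Thus $g$ is nonnegative and nondecreasing on $C_{m-1}$.

Now choose $x_i$ with $\psi_i(x_i)>0$. For small $\delta>0$, the point $b=\delta\sum_ih(x_i)$ belongs to $C$, and $g(b)<0$. By Lemma 2, $\kappa(h)\ge m$.

## 5. Changing the outer function.

The composite depends only on the restriction of $g$ to $\operatorname{im}h$. The largest convex function with the same restriction is
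$$g_h(y)=\inf\Big\{\sum s_jg(h(w_j)):\ w_j\in\operatorname{dom}h,\ s_j\ge0,\ \sum s_j=1,\ \sum s_jh(w_j)=y\Big\}.$$
For finite convex $g$, we have $g\le g_h$, $\operatorname{dom}g_h=C$ and $g_h\circ h=g\circ h$.

The smallest convex cone for which $h$ is convex is the cone $K_h\subset K$ generated by the vectors
$$th(z)+(1-t)h(z')-h(tz+(1-t)z'),\qquad z,z'\in\operatorname{dom}h,\ t\in[0,1].\tag{5}$$
Its closure is studied in [6, 9].

**Theorem 3.** *Let $h$ be proper and $Y_+$-convex. Let $g:\mathbb R^m\to\mathbb R$ be convex and nondecreasing on $C_k$.*

(a) *Suppose that $2k>m$. Let $f$ be a proper convex function such that $\operatorname{co}h(\operatorname{dom}f\cap\operatorname{dom}h)$ meets $\operatorname{ri}C$, which is the case if $f$ is finite on $\operatorname{dom}h$. Then the formulas hold for $(f,g_h,h)$ with multipliers in $Y^*$.*

(b) *Suppose that $3k>2m$. Then $g\circ h=\tilde g\circ h$ for a proper convex function $\tilde g$ that is nondecreasing for $K_h$ on all of $Y$.*

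*Proof.* (a) Fix $x^*\in X^*$, and put $f_0=f-\langle x^*,\cdot\rangle$ and $\alpha=\inf(f_0+g\circ h)$. If $\alpha=-\infty$, both sides of (1) equal $+\infty$. Assume that $\alpha$ is finite, and define the convex function
$$F(y)=\inf\Big\{\sum t_if_0(z_i):\ z_i\in\operatorname{dom}f\cap\operatorname{dom}h,\ t_i\ge0,\ \sum t_i=1,\ \sum t_ih(z_i)=y\Big\}.$$

We claim that $F+g_h\ge\alpha$ on $\operatorname{dom}F$. The argument is a count of the kind used in Radon's theorem. Fix finite families $(z_i)$ and $(w_j)$ that represent a common point. Minimize
$$\sum t_if_0(z_i)+\sum s_jg(h(w_j))\tag{6}$$
over nonnegative weights subject to
$$\sum t_i=\sum s_j=1,\qquad\sum t_ih(z_i)=\sum s_jh(w_j).$$
There are $m+2$ equations, so some minimizer has at most $m+2\le2k+1$ nonzero weights. One of the two families then has at most $k$ nonzero weights. Hence the corresponding common point $y'$ lies in $C_k$.

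For $z=\sum t_iz_i$ we have $h(z)\le_Yy'$, and so
$$g(h(z))\le g(y')\le\sum s_jg(h(w_j)).$$
The minimum of (6) is therefore at least $f_0(z)+g(h(z))\ge\alpha$. This proves the claim, and it also shows that $F$ is proper.

The convex set $\operatorname{dom}F\subset C$ meets $\operatorname{ri}C$, so $\operatorname{ri}\operatorname{dom}F\subset\operatorname{ri}\operatorname{dom}g_h$. Fenchel's duality theorem [10, Theorem 31.1] gives $y^*$ with
$$g_h^*(y^*)+F^*(-y^*)\le-\alpha .$$
Since $F^*(-y^*)=(f+y^*\circ h)^*(x^*)$, this proves (1), and hence (2).

(b) We first show that $g_h(h(x)+p)\ge g(h(x))$ for all $x\in\operatorname{dom}h$ and $p\in K_h$. Fix finitely many points $w_j$ and vectors $d_l$ of the form (5) for which the system
$$\sum s_j=1,\qquad\sum s_jh(w_j)=h(x)+\sum c_ld_l,\qquad s_j\ge0,\ c_l\ge0$$
is solvable. The minimum of $\sum s_jg(h(w_j))$ over its solutions is attained with at most $m+1$ nonzero variables. For such a minimizer, put $p'=\sum c_ld_l$. The minimum is at least $g(h(x)+p')$, so it suffices to prove (3) for $p'$.

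If at most $k$ of the $s_j$ are nonzero, then $h(x)+p'\in C_k$, and (3) follows from the hypothesis on $g$. Otherwise, at most $m-k$ of the $c_l$ are nonzero. With $S=\operatorname{im}h-h(x)$, each $d_l$ belongs to $\Sigma_2(S)-\Sigma_1(S)$. Since $2(m-k)\le k-1$, Lemma 3(b) applies to $p'$.

It follows that $\tilde g(y)=\inf_{p\in K_h}g_h(y+p)$ equals $g$ on $\operatorname{im}h$. This function is convex and nondecreasing for $K_h$.

To see that it is proper, take $u=\sum t_ih(z_i)\in\operatorname{ri}C$ and $z=\sum t_iz_i$. Since $u-h(z)\in K_h$ and $K_h\subset L$, the point $h(z)$ is relatively interior to $\operatorname{dom}\tilde g=C-K_h$. As $\tilde g(h(z))$ is finite, $\tilde g$ is proper [10, Theorem 7.2]. ∎

The next theorem shows that, with $k=m/2$, no outer function and no cone need work.

**Theorem 4.** *Let $k\ge1$, $m=2k$, $X=\mathbb R$ and $Y_+=\mathbb R^m_+$. There exist*

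- *an analytic $Y_+$-convex operator $h$, whose domain is a compact interval and whose range lies in no hyperplane, and*
- *a Lipschitz convex function $g:Y\to\mathbb R$, nondecreasing on $C_k$, with $g\circ h$ convex,*

*such that every proper convex function $G$ on $Y$ with $G\circ h=g\circ h$ has the following properties.*

(a) *Both (1) and (2) fail for $(0,G,h)$, whatever set of multipliers is allowed.*

(b) *There is no convex cone $P$ such that $h$ is $P$-convex and $G$ is nondecreasing for $P$ on $\operatorname{im}h+P$.*

The operator will be a rational Bézier curve, parametrized so as to reproduce affine functions (see [5] for this device). The use of squares of polynomials comes from the theory of moments [7].

*Proof.* Put $N=2k+1$. We work with sequences $u=(u_0,\dots,u_N)$ and the supremum norm. Let $D^2u\in\mathbb R^{2k}$ be the vector of second differences $u_{l-1}-2u_l+u_{l+1}$, $1\le l\le2k$. We call $u$ convex if $D^2u\in\mathbb R^{2k}_+$.

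*Step 1: a linear form and two sequences.* For $\theta\in(0,1)$, put
$$\mu(u)=\frac1{k+1}\sum_{i\text{ odd}}u_i,\qquad\nu(u)=(1-\theta)u_0+\frac\theta{k+1}\sum_{i\text{ even}}u_i,\qquad\Lambda=\mu-\nu .$$
The coefficients $\Lambda_i$ of $\Lambda$ equal $1/(k+1)$ for odd $i$, and they are at most $-\theta/(k+1)$ for even $i$. The form $\Lambda$ vanishes on constant sequences. It does not vanish on the sequence $(i)$, where its value is $k+1-\theta k$.

Let $\varepsilon=1/(4k+4)$. Put $\varphi_i=i^2-\tau i$ and $a_i=-\tau i$, where $\tau$ is chosen so that $\mu(\varphi)=-\varepsilon$. Since $\varphi_0=a_0=0$, we can fix $\theta$ so small that $|\nu(\varphi)|<\varepsilon$ and $|\nu(a)|<\varepsilon$. With $\sigma=-\Lambda(\varphi)$, this gives
$$0<(k+1)\sigma<\tfrac12,\qquad\nu(a)>\mu(\varphi).\tag{7}$$

Put $M=\max\{\|a\|,\|\varphi\|\}$. Choose $R$ so large that $\eta=2N/R$ satisfies
$$\eta\le\tfrac12,\qquad6\eta M<\nu(a)-\mu(\varphi).\tag{8}$$

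*Step 2: from sequences to functions.* For $s\in[0,\infty]$, taking limits at $\infty$, put
$$b_i(s)=\frac{R^{-i^2}s^i}{\sum_{l=0}^NR^{-l^2}s^l},\qquad x(s)=\sum_{i=0}^Ni\,b_i(s).$$
On $(0,\infty)$ we have $s\,x'(s)=\sum i^2b_i(s)-x(s)^2>0$. So $s\mapsto x(s)$ is a homeomorphism of $[0,\infty]$ onto $[0,N]$, and its inverse $s(x)$ is analytic on $(0,N)$. Define
$$\hat u(x)=\sum_iu_i\,b_i(s(x)),\qquad x\in[0,N].$$
The map $u\mapsto\hat u$ is linear, injective and order preserving. It sends the sequence $(\alpha+\beta i)$ to the function $\alpha+\beta x$.

At $s=R^{2i}$, the weights $b_l$ are proportional to $R^{-(l-i)^2}$, so $\sum_{l\ne i}b_l\le N/R$. Hence the points $\xi_i=x(R^{2i})$ satisfy
$$|\hat u(\xi_i)-u_i|\le\eta\|u\|.\tag{9}$$

We claim that $\hat u$ is convex whenever $u$ is convex. Suppose not. After subtracting an affine sequence, we may assume that $\hat u$ has the signs $-,+,-$ at three successive points of $(0,N)$. The polynomial $\sum u_iR^{-i^2}s^i$ then has at least two positive zeros.

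The indices with $u_i<0$ form an interval, so $u$ has at most two sign changes. By Descartes' rule it has exactly two, and the pattern is $+,-,+$. The polynomial is therefore positive for small and for large $s>0$. This gives four positive zeros, which contradicts Descartes' rule.

*Step 3: the operator.* Let $E=\ker\Lambda$, a space of dimension $2k+1$. The only affine sequences in $E$ are the constants, so $D^2$ maps $E$ onto $\mathbb R^{2k}$. Choose $u^l\in E$ with $D^2u^l=e_l$, and put
$$h=(\hat u^1,\dots,\hat u^{2k})\ \text{ on }[0,N],\qquad h=+\infty\ \text{ elsewhere}.$$
By Step 2, $h$ is analytic and $\mathbb R^m_+$-convex.

The constant sequence $1$ and the $u^l$ form a basis of $E$. So the range of $h$ lies in no hyperplane, and the functions $A\circ h$ with $A$ affine on $Y$ are exactly the functions $\hat u$ with $u\in E$. Write $A_u$ for the affine function with $A_u\circ h=\hat u$. Its gradient is $D^2u$, so $A_u$ is nondecreasing when $u$ is convex.

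*Step 4: touching $\hat\varphi$ from both sides.* Let $x_1,\dots,x_k\in[0,N]$. Put $q(s)=\prod_j(s-s(x_j))$, omitting the factors with $s(x_j)=\infty$. Define sequences $\psi^+$ and $\psi^-$, up to positive factors $c^\pm$, by
$$\sum_i\psi_i^+R^{-i^2}s^i=c^+\,s\,q(s)^2,\qquad\sum_i\psi_i^-R^{-i^2}s^i=c^-\,q(s)^2 .$$
The functions $\hat\psi^\pm$ are nonnegative and vanish at each $x_j$. If $x_j=N$, they vanish there because both polynomials then have degree less than $N$.

The coefficients of $q(-s)^2$ are nonnegative. So $\psi^+$ is nonnegative at odd indices and nonpositive at even indices, and $\psi^-$ has the opposite signs. Consequently
$$\Lambda(\psi^\pm)=\pm\sum_i|\Lambda_i|\,|\psi_i^\pm|.$$
Choose $c^\pm$ so that these sums equal $\sigma$. Then $\varphi+\psi^+$ and $\varphi-\psi^-$ belong to $E$. Moreover, by (7),
$$\|\psi^-\|\le\frac1{2\theta},\qquad0\le\psi^+_i\le\frac12\ \text{ for odd }i.\tag{10}$$

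The norm of $\psi^+$ is not attained at an even index $i$. Otherwise (9) would give $\hat\psi^+(\xi_i)\le-(1-\eta)\|\psi^+\|<0$. Hence $\|\psi^+\|\le1/2$. All second differences of $\varphi$ equal $2$, so the sequence $\varphi+\psi^+$ is convex.

We have thus attached to $(x_1,\dots,x_k)$ two affine functions $A^-=A_{\varphi-\psi^-}$ and $A^+=A_{\varphi+\psi^+}$. The function $A^+$ is nondecreasing, and
$$A^-\circ h\le\hat\varphi\le A^+\circ h\ \text{ on }[0,N],\quad\text{with equalities at }x_1,\dots,x_k.\tag{11}$$

*Step 5: the outer function.* Let $g$ be the supremum of the functions $A^-$ over all $k$-tuples. By (10), their coefficients are bounded. So $g$ is finite, convex and Lipschitz. By (11), every convex combination of $k$ values of $h$ satisfies
$$g\Big(\sum_{j\le k}\alpha_jh(x_j)\Big)=\sum_{j\le k}\alpha_j\hat\varphi(x_j).\tag{12}$$
In particular $g\circ h=\hat\varphi$ on $[0,N]$, and this function is convex.

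Let $y,y'\in C_k$ with $y\le_Yy'$. Let $A^+$ be attached to a $k$-tuple representing $y'$. Then (11) and (12) give
$$g(y)\le A^+(y)\le A^+(y')=g(y').$$
So $g$ is nondecreasing on $C_k$.

*Step 6: no affine function $A$ on $Y$ satisfies $\hat a\le A\circ h\le\hat\varphi$.* Suppose that $\hat a\le\hat u\le\hat\varphi$ for some $u\in E$. Then $|\hat u|\le M$, so (9) gives $\|u\|\le M+\eta\|u\|$, and hence $\|u\|\le2M$. Applying (9) to $u$, $a$ and $\varphi$, we get
$$a_i-3\eta M\le u_i\le\varphi_i+3\eta M\qquad(0\le i\le N).$$
Therefore
$$\nu(a)-3\eta M\le\nu(u)=\mu(u)\le\mu(\varphi)+3\eta M,$$
which contradicts (8).

*Step 7: conclusion.* We have $\hat a(x)=-\tau x\le\hat\varphi(x)$, with equality at $0$. So $-\tau\in\partial(G\circ h)(0)$ and $G(h(0))=0$. If (2) held, there would be $y^*\in\partial G(h(0))$ with $-\tau\in\partial(y^*\circ h)(0)$. The affine function $A(y)=\langle y^*,y-h(0)\rangle$ would then contradict Step 6. So (2) fails, and hence (1) fails too. This proves (a).

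Suppose that a cone $P$ as in (b) exists. The function $G$ is finite on $C$, so it is bounded above near a point $y=\sum t_ih(z_i)\in\operatorname{int}C$. Also $y-h(\sum t_iz_i)\in P$. Thus (C.Q) holds for $(0,G,h)$, and the theorem of [4] contradicts (a). ∎

**Corollary 2.** *For every $m\ge2$, the number $\lfloor m/2\rfloor+1$ cannot be lowered in Theorem 2 or in Theorem 3(a). If $Y$ is replaced by $\ell^2$ with its usual order, no fixed $k$ guarantees the formulas, even after a change of outer function.*

*Proof.* Append zero coordinates to the operator of Theorem 4, and let $g$ ignore them. This does not change the functions $A\circ h$, so Step 6 and the proof of (a) still apply. ∎

## 6. Comparison with other monotonicity conditions.

The hypotheses of Theorems 1 and 2 are strictly weaker than that of [4], even when the cone may be chosen freely. Take $h(x)=(x^2,x^3)$ on $[0,1]$, $Y_+=\mathbb R^2_+$ and
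$$g(y)=y_1+2\max\{y_2-2y_1,0\}.$$
On $C$ we have $g(y)=y_1$, so $g$ is nondecreasing on every $C_k$. By (5), any cone $P$ for which $h$ is convex contains $(1,3x)$ for $0<x<1$. So $\operatorname{im}h+P$ contains $y=(1,\frac52)$ and $y'=(\frac32,3)$, and $y'-y\in P$. But $g(y)=2>\frac32=g(y')$.

For finite $g$, Lemma 1 shows that the condition of [2, 9], taken for the cone $K$, is necessary as well as sufficient for admissibility. Theorems 1 and 2 therefore give no admissible function outside that condition. They determine how large $k$ must be for monotonicity on $C_k$ to force it. Theorem 3(a) also applies to functions that violate the condition, such as the one in Remark 1.

Gissler and Hoheisel [6] consider a pair $(g,h)$ with $g\circ h$ convex, and ask whether some cone makes $h$ convex and $g$ monotone. For closed $g$ and $f=0$, Vielma's joint convexity assumption is equivalent to the existence of a closed cone of this kind, with $g$ nondecreasing on all of $Y$ [12, Proposition 4.1]. Theorem 4(b) gives an obstruction that persists when the outer function may be changed as well.

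Theorem 3(b) shows that, for finite $g$, no such obstruction remains when $k>2m/3$. We have not determined the optimal $k$ for this last statement. The results above place it between $\lfloor m/2\rfloor+1$ and $\lfloor2m/3\rfloor+1$.

Finally, the finiteness of $g$ in Theorems 1 and 2 cannot be replaced by (C.Q). Take $Y_+=\{0\}\times\mathbb R_+$ and $h(x)=(x,x^2)$ on $[0,1]$, and let $f$ be the indicator function of $\{0\}$. Put $g(0,s)=-\sqrt s$ for $s\ge0$, and $g=+\infty$ elsewhere. Then $g$ is nondecreasing on $C$, and (C.Q) holds with $Z=\{0\}\times\mathbb R$. However, $\partial(f+g\circ h)(0)=\mathbb R$, while $\partial g(h(0))$ is empty.

**Résumé substantiel en français.** Combari, Laghdir et Thibault ont établi les formules (1) et (2) en supposant $g$ croissante sur $\operatorname{im}h+Y_+$. Nous remplaçons cet ensemble par l'ensemble $C_k$ des combinaisons convexes d'au plus $k$ valeurs de $h$. Nous supposons $Y=\mathbb R^m$ et $g$ convexe et finie. Le cône est restreint à la direction du sous-espace affine engendré par $\operatorname{im}h$.

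Soit $\kappa(h)$ le plus petit $k$ pour lequel la croissance sur $C_k$ entraîne les deux formules. Soit $\iota(h)$ le plus petit $k$ pour lequel $C_k$ rencontre l'intérieur relatif de $\operatorname{co}(\operatorname{im}h)$. Le Théorème 1 donne
$$\iota(h)\le\kappa(h)\le1+\max\{\iota(h),\lceil m/2\rceil\},$$
et chacun des termes est atteint. Si $h$ est analytique, on a $\kappa(h)\le\lfloor m/2\rfloor+1$.

Lorsque $k>m/2$ et que $f$ est finie sur $\operatorname{dom}h$, les formules valent pour tout opérateur convexe, quitte à changer la fonction extérieure et à admettre tous les multiplicateurs. Pour $m=2k$, le Théorème 4 fournit un exemple analytique qu'aucun changement de fonction extérieure ou de cône ne permet de corriger.
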